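# Iterating marginalized Bayes maps beyond the Gaussian case: convergence and rates under log-concavity and smoothness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated filtering becomes more practical for large panels of time series when the dependence between blocks of parameters is discarded after each update. The underlying marginalized Bayes map was known to find the maximum likelihood estimate for Gaussian likelihoods with scalar, weakly coupled blocks. We prove convergence for non-Gaussian likelihoods, with blocks of any dimension and no weak-coupling condition. On Euclidean space we assume concave unit log-likelihoods and two-sided curvature bounds on the model and the starting density, and we allow nondegenerate Gaussian perturbations that vanish at any rate. On a compact convex product set, without perturbations, it suffices that the panel log-likelihood is differentiable and strictly concave and that the starting density is a suitably log-concave product. Under additional smoothness, we obtain the convergence exponent of the unperturbed, fully marginalized map at a nondegenerate interior maximum, and show that it is attained. We also bound the error of the particle algorithm, globally for a log-concave class and locally for smooth nonlinear models. Counterexamples show that neither concavity nor differentiability can simply be dropped.

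## 1 Introduction

A panel consists of time series measured on several units, such as patients, ponds or cities. A mechanistic model describes each series by a partially observed Markov process (POMP). Some parameters are shared by all units and others belong to a single unit, so the dimension of the estimation problem grows with the panel.

One route to the maximum likelihood estimate (MLE) is to apply Bayes' rule repeatedly with the same data, a device called data cloning (Lele et al., 2007). Iterated filtering implements it with a particle filter and small parameter perturbations (Ionides et al., 2015), and Chen et al. (2025) gave a theory for perturbations that shrink over time. Bretó et al. (2020) adapted the method to panels. Their algorithm resamples every parameter at every observation, which depletes the particles when there are many units. Resampling in blocks is one remedy. Ning and Ionides (2023) studied it for spatially coupled models, with filter error bounds that require local mixing conditions.

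Wheeler, Abkemeier and Ionides (2025), hereafter WAI, proposed the marginalized panel iterated filter (MPIF), which resamples only the parameters of the unit being filtered. They asked whether the corresponding nonlinear map on distributions still converges to the MLE. Their Theorem 2, the strongest answer we know of, has four restrictions:

- the likelihoods and the starting density are Gaussian;
- the shared and unit-specific parameters are scalars;
- all units are maximized at the same value of the shared parameter;
- the shared and unit-specific parameters are weakly coupled.

For $U$ standardized units with correlation $\rho$, the last restriction is $|\rho|<2\sqrt U/(U+1)$. At the largest panel they simulate, this is about $|\rho|<0.04$. Their error bound for finitely many particles concerns the algorithm without marginalization.

We remove all four restrictions, replacing them by concavity and smoothness conditions. Section 2 describes MPIF and states an error bound for it (Theorem 1). Section 3 contains the main results. They give convergence of the map on Euclidean space under curvature bounds (Theorem 2), convergence on compact sets under weaker conditions (Theorem 3), and the rate in the smooth unperturbed case (Theorem 4). Section 4 gives two models in which the map misses the MLE. The assumptions are collected in Appendix A.

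## 2 Marginalized iterated filtering for panel models

There are $U\ge2$ independent units, and we write $a{:}b=\{a,\dots,b\}$. The parameter $\theta=(\phi,\psi)$ consists of a shared block $\phi\in\Theta_0$ and unit-specific blocks $\psi_u\in\Theta_u$, with $\psi=\psi_{1:U}$. Each block may be a vector, and $\Theta=\Theta_0\times\dots\times\Theta_U\subseteq\mathbb R^d$.

Unit $u$ has a latent Markov chain $X_{u,0:N_u}$ and data $y^*_{u,1:N_u}$, with $N_u\ge1$. Its model depends on $\theta$ only through $(\phi,\psi_u)$. If the value $\theta_n$ is used at time $n$, its likelihood is
$$
\breve L_u(\theta_{0:N_u})=\int f_{X_{u,0}}(x_0;\theta_0)\prod_{n=1}^{N_u}f_{X_{u,n}|X_{u,n-1}}(x_n|x_{n-1};\theta_n)\,f_{Y_{u,n}|X_{u,n}}(y^*_{u,n}|x_n;\theta_n)\,dx_{0:N_u}.
$$
The ordinary unit likelihood is $L_u(\theta)=\breve L_u(\theta,\dots,\theta)$. We put $L=\prod_uL_u$, $\ell_u=\log L_u$ and $\ell=\log L$. The MLE is $\hat\theta=(\hat\phi,\hat\psi)$.

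MPIF carries $J$ parameter particles and visits the units in order in each iteration $m=0,\dots,M-1$. On reaching unit $u$, it perturbs $(\phi,\psi_u)$ at scale $\sigma_m$ and draws an initial state for each particle. It then does the following for each observation.

1. Perturb $(\phi,\psi_u)$ again and simulate the next state.
2. Draw indices $k_{1:J}$ independently, with probabilities proportional to the measurement densities.
3. Give particle $j$ the state and the blocks $(\phi,\psi_u)$ of particle $k_j$. Leave its other blocks $\psi_{-u}$ unchanged.

Let $\Theta^{(M)}_{1:J}$ be the final parameter particles.

**Theorem 1.** *Let MPIF be run as specified in (D1). Suppose that either*

*(i) the Euclidean conditions (A1)–(A3) hold for the filtering map of Section 3, or*

*(ii) the local conditions (B1), (B3) and (D2) hold.*

*Then there are finite constants $C_M$, and $\epsilon_M\to0$, such that for all $J$ and $M$,*
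$$
E\Big|\frac1J\sum_{j=1}^J\Theta_j^{(M)}-\hat\theta\Big|\le\frac1J\sum_{j=1}^JE\big|\Theta_j^{(M)}-\hat\theta\big|\le\frac{C_M}{\sqrt J}+\epsilon_M .
$$

*Proof outline.* Outside an event of probability $O(1/J)$, a particle agrees with a draw whose block marginals follow the exact marginalized map. That map converges by Theorem 2 or Corollary 1 below. Appendix B gives the details. ∎

This is the form of bound that WAI obtained without marginalization. Case (ii) needs no global concavity. It applies to smooth nonlinear models when the search is confined to a small neighborhood of a nondegenerate maximum, and it allows geometric cooling.

## 3 Limits of marginalized Bayes maps

Starting from a density $\pi_0$, set $\pi_{m,0}=\pi_m$ and $\pi_{m+1}=\pi_{m,U}$. The step from $\pi_{m,u-1}$ to $\pi_{m,u}$ has two parts.

The first is a perturbed Bayes update. It is specified by a matrix $R_u$ and a function $F_u$ with $F_u(\theta,0)=\ell_u(\theta)$. We let $\tilde\pi_{m,u}$ be the law of $\theta+R_uz$ when $(\theta,z)$ has law proportional to
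$$
e^{F_u(\theta,z)}\,\pi_{m,u-1}(d\theta)\,\mathcal N[0,\sigma_m^2I](dz).\tag{1}
$$
For $\sigma_m=0$ this is Bayes' rule, $\tilde\pi_{m,u}\propto L_u\pi_{m,u-1}$. For $F_u(\theta,z)=\ell_u(\theta+R_uz)$ it is a Gaussian convolution followed by Bayes' rule, as in Eq. 8 of WAI.

The second part replaces $\tilde\pi_{m,u}$ by a product of its marginals, in one of two ways:
$$
\pi_{m,u}(\theta)=\tilde\pi_{m,u}(\phi,\psi_u)\,\tilde\pi_{m,u}(\psi_{-u})
\qquad\text{or}\qquad
\pi_{m,u}(\theta)=\tilde\pi_{m,u}(\phi)\prod_{v=1}^U\tilde\pi_{m,u}(\psi_v).
$$
We call these *partial* and *full* marginalization. WAI state their theorem for the first and compute with the second, so we treat both. The mean and covariance of $\pi_m$ are denoted by $\mu_m$ and $\Sigma_m$.

The version relevant to MPIF is the *filtering map*. It passes $\theta$ through the perturbations of the algorithm to obtain $\theta_{0:N_u}$, weights by $\breve L_u(\theta_{0:N_u})$, keeps $\theta_{N_u}$, and marginalizes fully. On $\mathbb R^d$ it has the form (1), with $z$ collecting the standardized perturbations and $F_u=\log\breve L_u$.

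### 3.1 Consistency for strongly log-concave models

Define
$$
v_0=1,\qquad v_{m+1}=\frac{v_m}{1+v_m}+\sigma_m^2 .\tag{2}
$$

**Theorem 2.** *Let $\Theta=\mathbb R^d$. Assume the curvature bounds (A1) and (A2), and let the perturbations be nondegenerate with $\sigma_m\to0$, as in (A3). Under either marginalization, there are $c,C>0$ such that*
$$
\mu_m\to\hat\theta,\qquad c\,v_mI\preceq\Sigma_m\preceq C\,v_mI,\qquad v_m\to0 .
$$
*If $\sigma_m\asymp m^{-\gamma}$ with $0<\gamma<1$, then $\int|\theta-\hat\theta|^2\,\pi_m(d\theta)\asymp m^{-\gamma}$.*

The choice $\sigma_m=0$ is allowed. The theorem covers every panel of concave quadratic log-likelihoods with a unique MLE, even if the units disagree about $\phi$ or cannot identify it individually. For $U\ge2$ it therefore contains Theorem 2 of WAI. For a nonsingular perturbation covariance it also contains their Corollary 1, whose requirement $\sigma_m^2=o(1/m)$ is weakened to $\sigma_m\to0$.

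WAI require each unit update to be a contraction. The proof in Appendix C shows instead that a whole iteration is approximately a preconditioned gradient step on $\ell$, a viewpoint familiar from incremental Kalman filtering (Bertsekas, 1996). Since the densities are not Gaussian, we follow the means of all their exponential tilts. This keeps the error linear in $|\mu_m|$, which gives convergence from an arbitrary starting mean.

### 3.2 Consistency on compact parameter spaces

On a compact set no curvature bounds are needed, and the MLE may be degenerate or lie on the boundary.

**Theorem 3.** *Let $\sigma_m=0$. Assume (B1), so that $\ell$ is differentiable and strictly concave on a compact convex product set and $\pi_0$ is a positive continuous product density. Assume also either the log-concavity condition (B2) or the small-diameter condition (B3). Under either marginalization, $\pi_m$ converges weakly to the point mass at $\hat\theta$.*

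Condition (B2) holds if $\pi_0$ and all the $L_u$ are log-concave, but the individual $L_u$ need not be. For any fixed $\psi^\circ$,
$$
\ell_1+\dots+\ell_u=\ell(\phi,\psi_{1:u},\psi^\circ_{u+1:U})-\sum_{v>u}\ell_v(\phi,\psi_v^\circ).
$$
So if $\ell$ is concave and the $\ell_u$ are $C^2$, then (B2) holds for every truncated product Gaussian with small enough covariance, wherever it is centered. Condition (B3) holds on all sufficiently small product neighborhoods of a nondegenerate maximum of a $C^2$ log-likelihood.

The proof, in Appendix D, regards $\phi$ and $\psi$ as two players with common payoff $\ell$. We show that the marginals concentrate, and that each center asymptotically maximizes the payoff averaged over the other player's past centers. This is fictitious play with vanishing errors.

We then use the Lyapunov function of Monderer and Shapley (1996); see also Benaïm et al. (2005) and Leslie and Collins (2006). That equilibria of smooth concave potential games are maximizers is known from Neyman (1997). For finite action sets, Chastain et al. (2014) and Meir and Parkes (2015) interpreted selection with recombination as learning in a common-payoff game, and Benaïm and Faure (2013) studied fictitious play with vanishing smoothing.

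In the local case the argument also tolerates the perturbations of the algorithm.

**Corollary 1.** *Under (B1), (B3) and (D2), with the projected perturbations of (D1), the iterates of the filtering map converge weakly to the point mass at $\hat\theta$.*

### 3.3 Rate of convergence

Let $H=-\nabla^2\ell(\hat\theta)$, and let $D$ be its block-diagonal part. When $H\succ0$, the largest canonical correlation between $\phi$ and $\psi$ under covariance $H^{-1}$ is
$$
\rho=\big\|H_{\phi\phi}^{-1/2}H_{\phi\psi}H_{\psi\psi}^{-1/2}\big\|_2\in[0,1).
$$

**Theorem 4.** *Assume the hypotheses of Theorem 2 or Theorem 3, together with the smoothness condition (C1). Let $\sigma_m=0$, let $\pi_0$ be a product over blocks, and use full marginalization.*

*(a) Under $\pi_m$, the law of $\sqrt m(\theta-\mu_m)$ converges in total variation to $\mathcal N[0,D^{-1}]$.*

*(b) If $\rho>0$, then $m^{1-\rho}(\mu_m-\hat\theta)\to\xi$ for a vector $\xi$ with $H\xi=(1-\rho)D\xi$. If $\rho=0$, then $|\mu_m-\hat\theta|=O(m^{-1}\log m)$.*

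*(c) Suppose that $\rho>0$, $\Theta=\mathbb R^d$, the $\ell_u$ are quadratic, and $\pi_0$ is Gaussian with a fixed covariance. Then $\xi\ne0$ for Lebesgue-almost every starting mean.*

The proof is in Appendix E. Canonical correlation plays a similar role for the two-block Gibbs sampler (Liu et al., 1994).

Suppose each unit has positive definite information about $(\phi,\psi_u)$, with largest canonical correlation $\rho_u$. The Cauchy–Schwarz inequality then gives $\rho\le\max_u\rho_u$. In the standardized example of the introduction, the exponent is $1-|\rho|$ for every $U$.

## 4 Counterexamples

Unmarginalized data cloning on a compact set finds the unique maximizer of any continuous positive likelihood from any prior of full support. Marginalization can destroy this property.

**Proposition 1.** *Let $U=2$ and $\sigma_m=0$. Under either marginalization, $\pi_m$ can give vanishing mass to a neighborhood of a unique MLE in each of these situations:*

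*(a) $\ell$ is smooth, and (B1) holds except for concavity;*

*(b) (B1) and (B2) hold except for differentiability.*

*Proof.* Take scalar blocks, $\ell_2=-(\psi_2-1)^2$, a symmetric $L_1$, and the same starting density $p_0$ for $\phi$ and $\psi_1$. Start $\psi_2$ from a uniform density. Under either marginalization, $\phi$ and $\psi_1$ then have the same marginal $p_m$, with
$$
p_{m+1}\propto p_ma_m,\qquad a_m(x)=\int L_1(x,y)p_m(y)\,dy .
$$

(a) Let $\Theta_i=[0,1]$ and $L_1(x,y)=1+(1-x)(1-y)+2xy$, so that $\hat\theta=(1,1,1)$. If $p_m$ has mean $s_m$, then $a_m(x)=2-s_m-(1-3s_m)x$. Choose $s_0<1/3$. Inductively $a_m$ is decreasing, so $s_{m+1}\le s_m$, and $(\log a_m)'\le-(1-3s_0)/2$. Hence $p_m$ concentrates at $0$.

(b) Let $\Theta_i=[0,2]$, $p_0\propto e^{-200x}$, and
$$
\ell_1(x,y)=-4|x-y|-\tfrac12(x-1)^2-\tfrac12(y-1)^2 .
$$
Again $\hat\theta=(1,1,1)$. Let $P_x$ be the law with density proportional to $L_1(x,\cdot)p_m$. Then
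$$
(\log a_m)'(x)=-3-x+8P_x(y>x)\le5 .
$$
Put $\lambda_j=200(1.1)^j$, $x_0=0$ and $x_{j+1}=x_j+8/\lambda_j$, so that $x_j<0.44$.

Suppose that $(\log p_m)'\le-\lambda_j$ on $[x_j,2]$, as is true for $m=j=0$. At the start of each of the next $\lfloor\lambda_j/10\rfloor+1$ iterations, this slope is at most $-\lambda_j/2$. The log-density of $P_x$ then has slope at most $5-\lambda_j/2\le-\lambda_j/4$ on $[x_j,2]$. For $x\ge x_{j+1}$ it follows that $P_x(y>x)\le e^{-2}<1/4$, so the new factor has log-slope at most $-1$ there.

After these iterations the slope on $[x_{j+1},2]$ is at most $-\lambda_{j+1}$, which continues the induction. Throughout stage $j$, the mass of $[1/2,2]$ is at most $e^{-0.03\lambda_j}$, and this tends to zero. ∎

## 5 Discussion

In the settings of Theorems 2 and 3, marginalization causes no asymptotic bias. Theorem 4 shows that it can cost speed. If $\rho>1/2$ and $\xi\ne0$, the unperturbed distribution shrinks faster than it approaches the MLE, and its distance from the MLE in standard deviations grows like $m^{\rho-1/2}$. A concentrated swarm is therefore weak evidence of convergence.

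Perturbations help here even without Monte Carlo error. Under Theorem 2, any $\gamma\in(2-2\rho,1)$ gives root mean square error of order $m^{-\gamma/2}$, compared with $m^{-(1-\rho)}$ without perturbations.

Two limitations remain. As in the unmarginalized theory, we do not control the growth of $C_M$, and our constants may depend on $U$. Also, our guarantee for multimodal likelihoods is local. Proposition 1 rules out a general global guarantee for the unperturbed map, but does not settle whether suitably designed perturbations could provide one.

## Appendix A: Assumptions and standard inequalities

Constants $c,C>0$ may change from line to line and do not depend on the iteration. For a function with Lipschitz gradient, Hessian bounds are understood almost everywhere.

On $\Theta=\mathbb R^d$ we use the following conditions.

- **(A1)** Each $F_u$ is concave with Lipschitz gradient. There are constant matrices $\Lambda_u\succeq0$ with $-\nabla_\theta^2F_u\succeq\Lambda_u$ and $\sum_u\Lambda_u\succ0$.
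- **(A2)** $cI\preceq-\nabla^2\log\pi_0\preceq CI$.
- **(A3)** $\sum_uR_uR_u^T\succ0$ and $\sigma_m\to0$.

Without perturbations one may take $R_u=I$ and $F_u(\theta,z)=\ell_u(\theta+z)$, so that (A1) concerns only the $\ell_u$.

On compact sets we use the following conditions.

- **(B1)** Each $\Theta_i$ is compact and convex with nonempty interior. Each $\ell_u$ is finite and continuous, and $\ell$ is differentiable and strictly concave on $\Theta$. The starting density is $\pi_0=p_0(\phi)\prod_uq_{0,u}(\psi_u)$, with positive continuous factors.
- **(B2)** Each $q_{0,u}$ is log-concave, and $p_0L_1\cdots L_u$ is log-concave for every $u\in0{:}U$.
- **(B3)** $\ell$ is $C^2$. On $\Theta$, $-\nabla^2\ell\succeq\lambda I$ and $\|\nabla^2_{\phi\psi}\ell\|_2\le K$, where $K^2\operatorname{diam}(\Theta)^2<\lambda$.

The rate requires one further condition.

- **(C1)** The MLE is interior, and $-\nabla^2\ell\succeq cI$ on $\Theta$. The $\ell_u$ and $\log\pi_0$ are $C^3$ with bounded second and third derivatives.

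The last two conditions concern the algorithm.

- **(D1)** The initial particles are independent draws from $\pi_0$, which is a product over blocks. The measurement densities at the data are positive and bounded. The perturbations of $\phi$ and $\psi_u$ are independent centered Gaussian vectors. Their covariances are $\sigma_m^2$ times fixed matrices, which may depend on the unit and the observation. When $\Theta$ is compact, each perturbed block is projected onto its set $\Theta_i$.
- **(D2)** Each $\breve L_u$ is positive and continuous on $\Theta^{N_u+1}$, and $\sigma_m=O(m^{-\gamma})$ for some $\gamma>1$.

We use three standard inequalities. The first two can be found in Brascamp and Lieb (1976).

- *Prékopa–Leindler.* If $f,g,h\ge0$ and $h(\frac{y+y'}2)\ge\sqrt{f(y)g(y')}$ for all $y,y'$, then $\int h\ge\sqrt{\int f\int g}$. In particular, marginals of log-concave functions are log-concave.
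- *Brascamp–Lieb.* If $-\nabla^2\log\pi\succeq A^{-1}\succ0$, then $\operatorname{Var}_\pi f\le E_\pi[\nabla f^TA\nabla f]$. In particular, $\operatorname{Cov}\pi\preceq A$.
- *Cramér–Rao.* If such a density on $\mathbb R^d$ also satisfies $-\nabla^2\log\pi\preceq B^{-1}$, then $\operatorname{Cov}\pi\succeq B$.

## Appendix B: Proof of Theorem 1

We couple the ancestry of a particle to a tree, in the manner of Graham and Méléard (1997). Fix $M$. Call each simulation step and each resampling step a *stage*.

Implement the draw of $k_j$ by rejection. Propose uniform indices from $1{:}J$, and accept a proposal with probability equal to its weight divided by a fixed bound on the weights. Attach independent random inputs to each pair (stage, index).

The final particle $j$ can now be computed recursively. At a simulation stage, a particle calls the particle with the same index at the previous stage. At a resampling stage, it calls that particle to obtain $\psi_{-u}$, and it calls proposed particles until one is accepted.

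Define an *ideal* recursion by giving every call fresh inputs, and let $\Theta^*$ be its output. Separate calls now return independent values whose laws do not depend on the indices or on $J$. Each rejection step is therefore an exact Bayes update of $(X,\phi,\psi_u)$. It leaves the law of $\psi_{-u}$ unchanged and makes $\psi_{-u}$ independent of $\phi$.

Because $U\ge2$ and $\pi_0$ is a product, $\phi$ and $\psi_u$ are independent whenever unit $u$ begins. Thus $\Theta^*$ has the same block marginals as the iterate $\pi_M$ of the filtering map. By Theorem 2 in case (i), and Corollary 1 in case (ii),
$$
\epsilon_M:=E|\Theta^*-\hat\theta|\to0 .
$$

Let $T$ be the total number of proposals in the ideal recursion. It is independent of the values of the proposed indices, and its law does not depend on $J$.

We check that $ET^2<\infty$ by induction on the stages. A resampling call makes a geometric number $N$ of proposals, with positive success probability. The count $T_r$ inside its $r$th proposed call is independent of $\{N\ge r\}$. Hence
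$$
\Big\|\sum_{r\le N}(1+T_r)\Big\|_{L^2}\le\|1+T_1\|_{L^2}\sum_{r\ge1}P(N\ge r)^{1/2}<\infty .
$$

If $j$ and the $T$ proposed indices are all distinct, no pair (stage, index) is called twice. The actual and ideal recursions can therefore be coupled so that
$$
P(\Theta_j^{(M)}\ne\Theta^*)\le E(T+1)^2/J .
$$

On $\mathbb R^d$, each block of $\Theta_j^{(M)}$ is an initial value plus at most one perturbation from each stage. Bounding each term by its maximum over the $J$ indices gives $\|\Theta_j^{(M)}-\hat\theta\|_{L^4}\le C_MJ^{1/4}$. On compact $\Theta$ this bound is immediate. Hölder's inequality now yields
$$
E|\Theta_j^{(M)}-\hat\theta|\le\epsilon_M+C_MJ^{1/4}J^{-3/4}.\qquad∎
$$

## Appendix C: Proof of Theorem 2

We begin with two elementary lemmas. The first is essentially due to Brascamp and Lieb (1976).

**Lemma 1.** *Suppose the Hessian of $W(x,y)$ lies between two constant positive semidefinite forms $Q_1\le Q_2$, both positive definite in $y$. Then the Hessian of $-\log\int e^{-W(x,y)}dy$ lies between $Q_1^*$ and $Q_2^*$, where $Q_i^*(x)=\min_yQ_i(x,y)$.*

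*Proof.* The function $W-Q_1^*/2$ is convex, so the lower bound follows from Prékopa–Leindler. For the upper bound, let $Tx$ minimize $Q_2(x,\cdot)$. For each $y$, the function $Q_2^*(x)/2-W(x,y+Tx)$ is convex in $x$. By Hölder's inequality, the logarithm of the integral of its exponential over $y$ is also convex. ∎

The lemma supplies non-Gaussian models for Theorem 1(i). Let the state and measurement equations be linear in the state and parameter. Let the initial state and the additive noises have log-densities with Hessians between two negative multiples of $I$. Then the Hessian of $F_u$ lies between two positive multiples of its value under Gaussian noise. So (A1) holds whenever the Gaussian version has a unique MLE.

**Lemma 2.** *Let $s_m\ge0$ with $\sum s_m=\infty$, and let $\limsup(t_{m+1}-t_m)\le0$. Suppose that for every $\varepsilon>0$ there is $c>0$ such that $t_{m+1}\le t_m-cs_m$ for all large $m$ with $t_m\ge\varepsilon$. Then $\limsup t_m\le0$.*

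*Proof.* Since $\sum s_m=\infty$, the sequence is below $\varepsilon$ infinitely often. Eventually it cannot increase from above $\varepsilon$, and its upward steps are smaller than $\varepsilon$. So it eventually stays below $2\varepsilon$. ∎

Applied to (2), Lemma 2 gives $v_m\to0$. Also $v_m\ge1/(m+1)$, so $\sum v_m=\infty$.

**Step 1: curvature after one unit.** Say that $\pi$ has *bounds* $(B,A)$ if $A^{-1}\preceq-\nabla^2\log\pi\preceq B^{-1}$. Suppose $\pi_{m,u-1}=e^{-V}$ has bounds $(B,A)$, and write $\sigma=\sigma_m$ and $S_u=R_uR_u^T$. Then $\tilde\pi_{m,u}(\theta)\propto\int e^{-W(\theta,\zeta)}d\zeta$, where
$$
W(\theta,\zeta)=V(\theta-\sigma R_u\zeta)+\tfrac12|\zeta|^2-F_u(\theta-\sigma R_u\zeta,\sigma\zeta).
$$

Let $Q\ge0$ be the second derivative of the last term in the direction $(x,y)$. A positive semidefinite form $q$ satisfies $q(a+b)\ge q(a)/2-q(b)$. Since $\sigma_m$ is bounded, (A1) gives
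$$
\tfrac12x^T\Lambda_ux-C|y|^2\le Q\le C|x|^2+C|y|^2 .
$$
Because $Q\ge tQ$ for $t\in(0,1]$, we also have $Q\ge c\,x^T\Lambda_ux-|y|^2/2$.

For $t>0$,
$$
\min_y\big\{(x-\sigma R_uy)^TA^{-1}(x-\sigma R_uy)+t|y|^2\big\}=x^T(A+\sigma^2S_u/t)^{-1}x .
$$
Lemma 1 therefore shows that $\tilde\pi_{m,u}$ has bounds
$$
\tilde B=\big\{(B+c\sigma^2S_u)^{-1}+CI\big\}^{-1},\qquad
\tilde A=\big\{(A+2\sigma^2S_u)^{-1}+c\Lambda_u\big\}^{-1}.\tag{3}
$$

Marginalization splits the blocks into independent groups. By Lemma 1 again, $\pi_{m,u}$ has bounds $(\mathcal P\tilde B,\mathcal P\tilde A)$, where $\mathcal P$ sets the entries between different groups to zero. The map $\mathcal P$ preserves the matrix order. By Cauchy–Schwarz,
$$
\mathcal PX\succeq X/(U+1)\qquad\text{for }X\succeq0 .\tag{4}
$$

**Step 2: curvature after one iteration.** Propagate the bounds from (A2). At the start of iteration $m$, let $\alpha_m$ be the largest eigenvalue of $A$ and $\beta_m$ the smallest eigenvalue of $B$.

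During the iteration we maintain $A\preceq\alpha(I-E)$ with $0\preceq E\preceq I/2$, starting from $\alpha=\alpha_m+\sigma^2$ and $E=0$. Put $\alpha'=\alpha+C\sigma^2$. Since $\alpha\ge\sigma^2$, there is a fixed $c_1\in(0,1]$ with
$$
A+2\sigma^2S_u\preceq\alpha'(I-c_1E).
$$
Let $X=c_1E+c_2\min(\alpha_m,1)\Lambda_u$, with $c_2>0$ fixed and small. Then $0\preceq X\preceq I$, and (3) gives $\tilde A^{-1}\succeq(I+X)/\alpha'$. Hence $\tilde A\preceq\alpha'(I-X/2)$. By (4), the invariant holds with $\alpha'$ and $E'=X/(2U+2)$.

After all $U$ units, $E\succeq c\min(\alpha_m,1)\sum_u\Lambda_u$. Therefore
$$
\alpha_{m+1}\le\alpha_m-c\,\alpha_m\min(\alpha_m,1)+C\sigma_m^2 .
$$
Lemma 2 gives $\alpha_m\to0$. In particular $\alpha_m$ is bounded, so $\alpha_{m+1}\le\alpha_m/(1+c\alpha_m)+C\sigma_m^2$ with a smaller $c$. Induction using (2) gives $\alpha_m\le\max(\alpha_0,C,1/c)\,v_m$.

For the lower bound, we maintain $B\succeq\beta I+\sigma^2T$ with $T\succeq0$, starting from $\beta=\beta_m\le\alpha_m$ and $T=0$. The function $s/(1+Cs)$ has derivative bounded below on bounded subsets of $[0,\infty)$. So (3) and (4) preserve the invariant with $\beta'=\beta/(1+C\beta)$ and $T'=c(T+S_u)$. By (A3),
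$$
\beta_{m+1}\ge\frac{\beta_m}{1+C\beta_m}+c\sigma_m^2 ,
$$
and induction gives $\beta_m\ge cv_m$.

Thus $\pi_m$ has bounds $(cv_mI,Cv_mI)$, which proves the claim about $\Sigma_m$. Throughout iteration $m$ we also have $A\preceq Cw_mI$, where $w_m=v_m+\sigma_m^2$.

**Step 3: tilted means.** Fix $m$. Let $\mathcal M_u(h)$ and $\tilde{\mathcal M}_u(h)$ be the means of the densities proportional to $e^{h\cdot\theta}\pi_{m,u}$ and $e^{h\cdot\theta}\tilde\pi_{m,u}$. Tilting does not change the Hessian, and $\nabla\mathcal M_u(h)$ is the tilted covariance. Hence, for all $h$,
$$
0\preceq\nabla\mathcal M_u(h)\preceq Cw_mI,\qquad cv_mI\preceq\nabla\mathcal M_0(h)\preceq Cv_mI.\tag{5}
$$

Put $g_u=\nabla\ell_u(\mu_m)$ and $e_m=\sigma_m^2+v_m^{3/2}$. We prove by induction on $u$ that, uniformly in $h$,
$$
\tilde{\mathcal M}_u(h)=\mathcal M_{u-1}(h+g_u)+O\big(e_m(1+|\mu_m|+|h|)\big),\tag{6}
$$
$$
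|\mathcal M_u(0)-\mu_m|\le Cw_m(1+|\mu_m|).\tag{7}
$$
Inequality (7) is trivial for $u=0$. Assume it for $u-1$.

Write $Z=(\theta,z)$ and $Z^*=(\mu_m,0)$. Let $\chi$ be $F_u$ minus its linearization at $Z^*$. Then $\chi$ is concave and $|\nabla\chi(Z)|\le C|Z-Z^*|$.

For $t\in[0,1]$, let $E_t$ denote expectation under (1), tilted by $e^{h\cdot(\theta+R_uz)}$, with $F_u$ replaced by its linearization plus $t\chi$. If $\sigma_m=0$, then $z=0$ throughout. The endpoints satisfy
$$
E_1(\theta+R_uz)=\tilde{\mathcal M}_u(h),\qquad E_0\theta=\mathcal M_{u-1}(h+g_u),\qquad |E_0z|\le C\sigma_m^2(1+|\mu_m|+|h|).
$$
By (5) and the induction hypothesis, $|E_0Z-Z^*|\le Cw_m(1+|\mu_m|+|h|)$.

Each interpolating law satisfies the Brascamp–Lieb inequality with matrix $Cw_mI$. So
$$
\Big|\frac d{dt}E_tZ\Big|=|\operatorname{Cov}_t(Z,\chi)|\le Cw_m\big(E_t|Z-Z^*|^2\big)^{1/2}\le Cw_m\big(|E_tZ-Z^*|+w_m^{1/2}\big).
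$$
Gronwall's inequality gives $|E_1Z-E_0Z|\le Cw_m^{3/2}(1+|\mu_m|+|h|)$. Since $w_m^{3/2}\le Ce_m$, this proves (6). Marginalization preserves the mean, so (5) and (6) at $h=0$ give (7).

**Step 4: an iteration is a gradient step.** Let $P_i$ be the coordinate projection onto block $i$. Let $P_{u,i}$ project onto the group that contains block $i$ in the marginalization after unit $u$. Under either rule, $P_{1,i}\cdots P_{U,i}=P_i$, because $U\ge2$.

Independence of the groups gives $P_i\mathcal M_u(h)=P_i\tilde{\mathcal M}_u(P_{u,i}h)$. Combining this with (6) for $u=U,\dots,1$ yields
$$
P_i\mathcal M_U(h)=P_i\mathcal M_0(P_ih+k_i)+O\big(e_m(1+|\mu_m|+|h|)\big).\tag{8}
$$
Here $k_i=\sum_uP_{1,i}\cdots P_{u-1,i}\,g_u$, so $P_ik_i=P_i\nabla\ell(\mu_m)$ and $|k_i|\le C(1+|\mu_m|)$.

Up to its error term, (8) shows that $P_i\mathcal M_U(h)$ depends only on $P_ih$. Apply this to iteration $m-1$, whose $\mathcal M_U$ is the present $\mathcal M_0$. By (7), $1+|\mu_{m-1}|\le2(1+|\mu_m|)$ for large $m$. Hence
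$$
P_i\mathcal M_0(k_i)=P_i\mathcal M_0(\nabla\ell(\mu_m))+O\big(e_{m-1}(1+|\mu_m|)\big).
$$
Taking $h=0$ in (8), we obtain
$$
\mu_{m+1}=\mu_m+G_m\nabla\ell(\mu_m)+O\big((e_m+e_{m-1})(1+|\mu_m|)\big),\tag{9}
$$
where $G_m=\int_0^1\nabla\mathcal M_0(t\nabla\ell(\mu_m))\,dt$ lies between $cv_mI$ and $Cv_mI$.

**Step 5: convergence.** By (A1), $cI\preceq-\nabla^2\ell\preceq CI$. The function $r(\theta)=\{\ell(\hat\theta)-\ell(\theta)\}^{1/2}$ is therefore Lipschitz, and it is comparable to both $|\theta-\hat\theta|$ and $|\nabla\ell(\theta)|$.

Put $r_m=r(\mu_m)$. For large $m$, Taylor's theorem gives $r(\mu_m+G_m\nabla\ell(\mu_m))\le(1-cv_m)r_m$. By (9),
$$
r_{m+1}\le(1-cv_m)r_m+C_1(e_m+e_{m-1})(1+r_m).\tag{10}
$$

For an irregular schedule $e_m$ need not be $o(v_m)$, but the excess telescopes. From (2), $\sigma_m^2\le v_{m+1}-v_m+v_m^2$, and $v_{m-1}\le2v_m$ for large $m$. Thus
$$
e_m+e_{m-1}\le v_{m+1}-v_{m-1}+Cv_m^{3/2}.
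$$
Consequently $t_m=\log(1+r_m)-C_1(v_m+v_{m-1})$ satisfies
$$
t_{m+1}-t_m\le-cv_m\frac{r_m}{1+r_m}+Cv_m^{3/2}.
$$
Since $t_m\le r_m$, Lemma 2 applies with $s_m=v_m$. It gives $r_m\to0$, so $\mu_m\to\hat\theta$.

Finally, let $\sigma_m\asymp m^{-\gamma}$ with $0<\gamma<1$. Beyond a fixed index, $\kappa m^{-\gamma}$ is a supersolution of the monotone recursion (2) for all large $\kappa$, and a subsolution for all small $\kappa$. Hence $v_m\asymp m^{-\gamma}$. Now (10) becomes
$$
r_{m+1}\le(1-cm^{-\gamma})r_m+Cm^{-3\gamma/2},
$$
for which $\kappa m^{-\gamma/2}$ is likewise a supersolution. Thus $|\mu_m-\hat\theta|^2+\operatorname{tr}\Sigma_m\asymp m^{-\gamma}$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: the marginal recursions.** Let $p_m$ be the $\phi$-marginal of $\pi_m$. Let $q_{m,u}$ be the $\psi_u$-marginal of $\pi_{m,u-1}$, and put $q_m=\prod_uq_{m,u}$. Under either rule, $\psi_u$ is independent of the other blocks when unit $u$ begins. Hence
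$$
p_{m+1}\propto p_ma_m,\qquad q_{m+1,u}\propto q_{m,u}b_{m,u},
$$
where
$$
a_{m,u}=\int L_uq_{m,u}\,d\psi_u,\qquad a_m=\prod_ua_{m,u}=\int Lq_m\,d\psi,\qquad b_{m,u}=\int L_u\bar p_{m,u}\,d\phi .\tag{11}
$$

Under full marginalization, $\bar p_{m,u}$ is the density proportional to $p_ma_{m,1}\cdots a_{m,u-1}$. Under partial marginalization, $\psi_u$ stays linked to $\phi$ for one more step. So $\bar p_{m,u}$ has the additional factor $a_{m,u+1}$, where $a_{m,U+1}=a_{m+1,1}$.

The logarithms of the functions in (11) are uniformly bounded and equicontinuous. In particular, the ratios $\bar p_{m,u}/p_m$ and $\pi_m/(p_mq_m)$ are uniformly bounded.

**Step 2: uniform concavity.** We claim that $\log a_m$ and $\log b_{m,u}$ are concave. We also claim that for each $\delta>0$ there is $\kappa(\delta)>0$ such that, for $m\ge1$, each of these functions $f$ satisfies
$$
f\big(\tfrac{x+x'}2\big)\ge\tfrac12f(x)+\tfrac12f(x')+\kappa(\delta)\qquad\text{whenever }|x-x'|\ge\delta .\tag{12}
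$$

Under (B3), differentiation gives
$$
\nabla^2\log a_m(\phi)=E\,\nabla^2_{\phi\phi}\ell+\operatorname{Cov}(\nabla_\phi\ell),\tag{13}
$$
where $\psi$ has law proportional to $L(\phi,\cdot)q_m$. The right side is at most $-\{\lambda-K^2\operatorname{diam}(\Theta)^2\}I$, whatever $q_m$ is. The same calculation applies to $b_{m,u}$, because $\nabla_{\psi_u}\ell_u=\nabla_{\psi_u}\ell$.

Under (B2), note that $b_{m,u}$ is proportional to the $\psi_u$-marginal of
$$
p_mL_1\cdots L_j\prod_{v\le j,\ v\ne u}q_{m,v}.
$$
Here $j=u$ for full marginalization and $j=u+1$ for partial marginalization. We read $L_{U+1}$ as a copy of $L_1$ with a new variable $\psi_{U+1}$, and set $q_{m,U+1}=q_{m+1,1}$.

The function $p_0L_1\cdots L_j$ is log-concave by (B2). This includes $j=U+1$, when it equals $L\cdot p_0L_{U+1}$. Prékopa–Leindler and induction, in increasing order of $m$ and then $u$, show that $p_m/p_0$, $q_{m,u}$, $a_m$ and $b_{m,u}$ are all log-concave.

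For $m\ge1$, each $a_m$ or $b_{m,u}$ is thus a marginal of $e^G$ times a log-concave function, where $G$ is one of the finitely many functions
$$
\ell,\qquad\log(p_0L_1\cdots L_j)+\log a_0 .
$$
A continuous strictly concave $G$ on a compact convex set satisfies (12), and Prékopa–Leindler passes the same gap to such a marginal. Taking $G=\ell$ proves (12) for every $a_m$, including $a_0$.

The other functions $G$ are also strictly concave. Along a segment where $\phi$ varies, this follows from $\log a_0$. Along a segment where $\phi$ is fixed, it follows from the strict concavity of each $\ell_v$ in $\psi_v$. This proves the claim.

**Step 3: concentration.** Let $f_m=m^{-1}\sum_{k<m}\log a_k$, and let $x_m$ maximize $f_m$. We have $p_m\propto p_0e^{mf_m}$. Balls of a given radius centered in $\Theta_0$ have $p_0$-mass bounded below. Equicontinuity therefore gives, for each $\eta>0$,
$$
p_m\{f_m\le f_m(x_m)-\eta\}\le C_\eta e^{-m\eta/2}\to0 .\tag{14}
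$$

Compare $f_m(x_m)$ with the value at the midpoint of $x$ and $x_m$. By (12), $f_m(x)\le f_m(x_m)-\kappa(\delta)$ whenever $|x-x_m|\ge\delta$ and $m\ge2$. So $p_m$ concentrates around $x_m$, and hence so does $\bar p_{m,u}$.

Likewise, $q_m$ concentrates around a maximizer $y_m$ of $m^{-1}\sum_{k<m}\sum_u\log b_{k,u}(\psi_u)$. Choose $x_0$ and $y_0$ arbitrarily. By (11), uniformly on $\Theta$,
$$
\log a_k(\phi)=\ell(\phi,y_k)+o(1),\qquad\sum_u\log b_{k,u}(\psi_u)=\ell(x_k,\psi)+o(1).\tag{15}
$$

**Step 4: fictitious play.** Extend $\ell$ bilinearly to pairs of probability measures. Let $\nu_m$ and $\nu'_m$ be the empirical distributions of $x_0,\dots,x_{m-1}$ and $y_0,\dots,y_{m-1}$. Averaging (15) gives
$$
\ell(x_m,\nu'_m)=\max_x\ell(x,\nu'_m)-o(1),\qquad\ell(\nu_m,y_m)=\max_y\ell(\nu_m,y)-o(1).\tag{16}
$$

Define
$$
\Delta(\nu,\nu')=\max_x\ell(x,\nu')+\max_y\ell(\nu,y)-2\ell(\nu,\nu')\ge0 .
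$$
By bilinearity and (16), the sequence $W_m=\ell(\nu_m,\nu'_m)$ satisfies
$$
W_{m+1}-W_m=\frac{\ell(x_m,\nu_m')+\ell(\nu_m,y_m)-2W_m}{m+1}+O(m^{-2})=\frac{\Delta(\nu_m,\nu'_m)+o(1)}{m+1}.
$$

Suppose $\Delta(\nu,\nu')=0$. Each measure is then supported on the maximizer of a strictly concave function, so $\nu=\delta_x$ and $\nu'=\delta_y$. Optimality in each argument gives
$$
\nabla_\phi\ell(x,y)\cdot(\hat\phi-x)\le0,\qquad\nabla_\psi\ell(x,y)\cdot(\hat\psi-y)\le0 .
$$
Adding these and using concavity gives $\ell(\hat\theta)\le\ell(x,y)$. Hence $(x,y)=\hat\theta$.

The function $\Delta$ is continuous on a weakly compact set. It is therefore bounded away from zero wherever $\ell(\nu,\nu')\le\ell(\hat\theta)-\varepsilon$. Lemma 2, with $t_m=\ell(\hat\theta)-W_m$ and $s_m=1/(m+1)$, gives $W_m\to\ell(\hat\theta)$.

It follows that $\nu_m\to\delta_{\hat\phi}$ and $\nu'_m\to\delta_{\hat\psi}$. Then (16) forces $(x_m,y_m)\to\hat\theta$. Step 3 and the bound on $\pi_m/(p_mq_m)$ complete the proof. ∎

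### D.1 Proof of Corollary 1

We treat the whole perturbation path as a static parameter. Let $\omega_i$ consist of the initial value of block $i$ and all its perturbations, and let $\mathbb P_i$ be its unweighted law. Let $T_n$ be the sum of the norms of the perturbations from iteration $n$ onward.

We have $\mathbb E_iT_n=O(n^{1-\gamma})$. As a function of standard Gaussian variables, $T_n$ has squared Lipschitz constant $O(n^{1-2\gamma})$. Gaussian concentration gives, for each $\delta>0$ and all large $n$,
$$
\mathbb P_i(T_n>\delta)\le\exp(-c_\delta n^{2\gamma-1}).
$$

Projection does not increase step lengths. So the path of block $i$ has a limit $\bar\theta_i$, and it stays within $T_n$ of that limit from iteration $n$ onward. The variable $T_0$ is independent of the initial value, and $\mathbb P_i(T_0<\delta)>0$. Hence the unweighted law of $\bar\theta_i$ gives mass bounded below to balls of a given radius centered in $\Theta_i$.

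Unused perturbations are independent of the past, so they may be attached to a block at the outset. The filtering map then becomes an unperturbed, fully marginalized map for $\omega_{0:U}$. Its weights are the $\breve L_u$, evaluated along the current pieces of the paths.

By (D2) the log-weights are bounded. Every block law in iteration $m$ therefore has density at most $e^{C(m+1)}$ with respect to $\mathbb P_i$. Choose $\beta<1$ with $\beta(2\gamma-1)>1$, and put $n_m=\lceil m^\beta\rceil$. All these laws give mass $o(1)$ to $\{T_{n_m}>\delta\}$, and hence to $\{T_m>\delta\}$.

Now let $p_k$, $q_{k,u}$ and $\bar p_{k,u}$ denote the weighted laws of the limits $\bar\theta_i$. Define $a_k$, $b_{k,u}$ and $f_m$ from them as before. The proof of (12) under (B3) applies to arbitrary laws, so (12) still holds.

On $\{T_k\le\delta\}$, the log-factor actually applied to $\omega_0$ in iteration $k$ differs from $\log a_k(\bar\theta_0)$ by at most $\varpi(\delta)+o(1)$. Here $\varpi(\delta)\to0$ as $\delta\to0$, by uniform continuity of the $\log\breve L_u$. The $o(1)$ term accounts for paths of the other blocks with $T_k>\delta$.

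The first $n_m$ iterations contribute $o(m)$. So, uniformly on $\{T_{n_m}\le\delta\}$, the accumulated log-weight of $\omega_0$ is
$$
m\big\{f_m(\bar\theta_0)+O(\varpi(\delta))+o(1)\big\}.
$$
This event has probability tending to one under both the weighted and the unweighted law. Taking $\delta$ small relative to $\eta$ shows that the left side of (14) still tends to zero. The same argument applies to each $\omega_u$.

The rest of Steps 3 and 4 is unchanged. The limits $\bar\theta_i$ therefore concentrate at the blocks of $\hat\theta$, and the current values lie within $T_m$ of them. ∎

## Appendix E: Proof of Theorem 4

Translate so that $\hat\theta=0$. In both settings $\pi_m=p_mq_m$, and the recursions of Appendix D, Step 1, hold. Let $z_m=(x_m,y_m)$ now denote the mode of $\pi_m$.

**Step 1: Laplace approximation.** The second and third derivatives of $\log a_{k,u}$ and $\log b_{k,u}$ are uniformly bounded. On compact sets this is immediate. On $\mathbb R^d$, they are sums of expectations of bounded functions and of centered moments of Lipschitz functions. The laws involved are uniformly strongly log-concave by Appendix C, so these moments are bounded.

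For large $m$ it follows that
$$
cmI\preceq-\nabla^2\log\pi_m\preceq CmI,\qquad\|\nabla^3\log\pi_m\|\le Cm .
$$
On $\mathbb R^d$, the lower bound comes from Appendix C with $v_m=1/(m+1)$. On compact sets it comes from (13) and its analogue for $b_{m,u}$, whose covariance terms vanish uniformly by Theorem 3. Thus $\pi_m$ concentrates around its mode, and $z_m\to0$.

In the variable $t=\sqrt m(\theta-z_m)$, the ratio $\pi_m(\theta)/\pi_m(z_m)$ differs from its Gaussian approximation by at most $Cm^{-1/2}|t|^3e^{-c|t|^2}$. This bound also holds outside $\Theta$, where $|t|\ge c\sqrt m$. Integrating shows that the Gaussian approximation is accurate in total variation, and that
$$
\mu_m=z_m+O(1/m),\qquad\int|\theta-z_m|^2\,\pi_m(d\theta)=O(1/m).\tag{17}
$$

Now take $x$ and $y$ in bounded sets. Multiplying $q_k$ by $L(x,\cdot)$ adds to its log-density a function with bounded gradient at the mode and bounded second and third derivatives. This moves the mode by $O(1/k)$. So the estimates (17) hold for the tilted law, with center $y_k$.

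In particular, $\nabla\log a_{k,v}(x_k)$ is bounded. The same estimates therefore hold for the law proportional to $L_u(\cdot,y_u)\bar p_{k,u}$, with center $x_k$.

Averaging (13) and its analogue over $k<m$ now gives $-m^{-1}\nabla^2\log\pi_m(z_m)\to D$. This proves (a).

**Step 2: a recursion for the mode.** The gradient $\nabla\log a_k(x_m)$ is the expectation of $\nabla_\phi\ell(x_m,\psi)$ under the tilted law. Taylor's theorem and Step 1 give
$$
\nabla\log a_k(x_m)=-H_{\phi\phi}x_m-H_{\phi\psi}y_k+O\Big(|z_m|^2+|z_k|^2+\frac1{k+1}\Big).
$$
The corresponding formula holds for the $b_{k,u}$. Sum over $k<m$ and use $\nabla\log\pi_m(z_m)=0$. With $\Omega=I-D^{-1}H$, the result is
$$
z_m=\frac\Omega m\sum_{k<m}z_k+O\Big(|z_m|^2+\frac1m\sum_{k<m}|z_k|^2+\frac{\log m}m\Big).\tag{18}
$$

Use the norm $\|z\|=(z^TDz)^{1/2}$. Since $H_{\psi\psi}$ is block diagonal, $\Omega$ is self-adjoint in this norm, with spectrum in $[-\rho,\rho]$ and with $\rho$ as an eigenvalue.

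Let $t_m=\sum_{k<m}\|z_k\|$, and fix $0<\varepsilon<(1-\rho)/2$. Since $z_m\to0$, (18) gives, for large $m$,
$$
t_{m+1}-t_m=\|z_m\|\le(\rho+\varepsilon)\frac{t_m}m+\frac{C\log m}m .
$$
Hence $t_m=O(m^{\rho+\varepsilon})$ and $z_m=O(m^{\rho-1+\varepsilon})$. The remainder in (18) is then $O(m^{2(\rho-1+\varepsilon)}+m^{-1}\log m)$. If $\rho=0$, then $\Omega=0$, and (b) follows from (17).

If $\rho>0$, the remainder is $O(m^{\rho-1-\eta})$ for some $\eta\in(0,1/2)$. The vector $s_m=m^{-\rho}\sum_{k<m}z_k$ then satisfies
$$
s_{m+1}=\Big(I-\frac{\rho I-\Omega}m\Big)s_m+O(m^{-1-\eta}).
$$
Its component in the $\rho$-eigenspace converges, and its other components tend to zero. By (17) and (18), $m^{1-\rho}\mu_m\to\xi=\rho\lim s_m$. Since $\Omega\xi=\rho\xi$, this proves (b).

**Step 3: the exponent is attained.** In the Gaussian case, let $H_u=-\nabla^2\ell_u$, and let $\Gamma_{m,u}$ be the precision of $\pi_{m,u}$. This precision does not depend on $\mu_0$. By the Schur complement formula, unit $u$ adds to it the block-diagonal part of $H_u$, up to an error $O(1/m)$. Hence $\Gamma_{m,u}=mD+O(\log m)$.

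Each unit updates the mean by an affine map with invertible linear part $(I+\Gamma_{m,u-1}^{-1}H_u)^{-1}$. The map from $m^{1-\rho}\mu_m$ to $(m+1)^{1-\rho}\mu_{m+1}$ therefore has invertible linear part
$$
I-\frac{\rho I-\Omega}m+E_m,\qquad\|E_m\|=O(m^{-2}\log m).
$$

For $m\ge2$, the matrix $I-(\rho I-\Omega)/m$ has norm one and fixes a unit $\rho$-eigenvector of $\Omega$. Any product of the linear parts starting at iteration $m_0$ thus moves that vector by at most
$$
\exp\Big(\sum_{m\ge m_0}\|E_m\|\Big)-1,
$$
which is less than one for large $m_0$. The earlier linear parts are invertible, so $\xi$ is a nonconstant affine function of $\mu_0$. Its zero set has Lebesgue measure zero, which proves (c). ∎
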